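\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\newcommand{\sa}{\mathsf{sa}}
\newcommand{\sg}{\mathfrak{sg}_*}
\newcommand{\sgw}{\mathfrak{sg}_*^{\omega\cdot\sa}}
\newcommand{\CIS}[1]{[\![#1]\!]}
\newcommand{\hull}[1]{\langle #1\rangle}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\XX}{\mathsf{X}}
\newcommand{\ZY}{\mathsf{ZY}}
\newcommand{\ol}{\overline}

\title[Selfadhesion and non-Shannon inequalities]{Selfadhesion of structural
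semigraphoids enforces no balanced non-Shannon inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Selfadhesivity can be demanded of a polymatroid or only of its conditional
independence structure. Boege asked whether the two demands select the same
structural semigraphoids, as they do on four elements. We show that they do
not, even if the second is iterated indefinitely. For every balanced linear
inequality which fails for some polymatroid, we construct a structural
semigraphoid which survives all iterated selfadhesions, although each
polymatroid inducing it has a minor violating the inequality. The
Zhang--Yeung inequality yields a counterexample on $55$ elements.
\end{abstract}

\maketitle

\section{Introduction}

Two copies of a discrete random vector can be coupled so that they share a
prescribed subvector and are independent given it. Zhang and Yeung \cite{ZY}
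derived the first non-Shannon information inequality from this fact, and
Mat\'u\v{s} \cite{Matus} turned it into a condition on polymatroids, called
\emph{selfadhesivity}. Boege \cite{Boege} then discarded the numerical values
and retained only conditional independence (CI). His \emph{selfadhesion}
operator strengthens a property $\mathfrak p$ of CI structures to a property
$\mathfrak p^\sa$, and it can be iterated. For the property $\sg$ of being a
structural semigraphoid, he asked at the end of \cite[Section~4.2]{Boege}
whether anything is lost in this abstraction: does each member of $\sg^\sa$
come from a selfadhesive polymatroid?

The answer is positive on four elements, by a computation in \cite{Boege}.
Boege, Bolt and Studen\'y \cite{BBS} went on to study the operator and its
iteration in lattices of CI models. They showed with it that at most $154$ of
$1319$ types of extreme polymatroids on five elements can be entropic. The
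numerical method and its limitations are surveyed by Csirmaz \cite{Csirmaz}.
To our knowledge, the question has remained open.

In this article we answer it in the negative and show that no amount of
iteration closes the gap. Let $\varphi \ge 0$ be any balanced linear
inequality which fails for some polymatroid. Our main result,
Theorem~\ref{thm:Main}, gives a CI structure in the limit $\sgw$ of all
iterated selfadhesions such that every polymatroid inducing it has a minor
with $\varphi < 0$. For the Zhang--Yeung inequality, we obtain a CI inference
rule on $55$ variables which follows from two instances of that inequality
and fails in $\sgw$. Imposing selfadhesivity on the polymatroid at any bounded
number of subsets does not close the gap either. These results concern the
property $\sg$. Our examples are not gaussoids, and we make no claim about
the selfadhesions of gaussoids or orientable gaussoids.

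The idea is that structural selfadhesivity lets the two halves of an extension
carry different polymatroids. We use CI statements to force
$\varphi(h_1) + \varphi(h_2) < 0$ for two minors $h_1$ and $h_2$. When a gluing
step tests one of them, the new copy moves the violation into the other.
Most of the work goes into showing that this remains possible when later
steps glue along sets scattered over many earlier copies. Representing joint
entropies by auxiliary variables is a familiar device from reductions such
as \cite{ChanGrant,Li}. Our elements which reveal dependences upon
conditioning resemble the lifting operation of \cite{BBS}, and our gluing of
forests is the free amalgamation known from model theory.

\section{Preliminaries}

\paragraph{\bf CI structures of set functions}
We follow the notation of \cite{Boege}. Ground sets are finite, and unions are
often written by juxtaposition. For any function $f\colon 2^N \to \mathbb R$ put
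$f(I|K) = f(IK) - f(K)$ and
\[
  \Delta(I,J|K) f = f(IK) + f(JK) - f(IJK) - f(K).
\]
A \emph{CI structure} on $N$ is a set of \emph{elementary statements}
$(x,x'|K)$, where $x \ne x'$ is an unordered pair and
$K \subseteq N \setminus xx'$. The structure \emph{induced} by $f$ is
$\CIS{f} = \{ s : \Delta(s) f = 0 \}$. For disjoint $I,J,K$, we write
$(I,J|K) \in \LL$ if $(x,x'|K') \in \LL$ for all $x \in I$, $x' \in J$ and
$K \subseteq K' \subseteq IJK \setminus xx'$.

The function $f$ is \emph{submodular} if $\Delta(s) f \ge 0$ for all
elementary $s$, and \emph{modular} if equality always holds.
A \emph{polymatroid} is an isotone submodular function with $f(\emptyset)=0$.
The CI structures induced by polymatroids are the \emph{structural
semigraphoids} \cite{Studeny}. Every submodular function becomes a polymatroid
after a suitable modular function is added, so it induces a structural
semigraphoid as well. If $f$ and $g$ are submodular, then
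$\CIS{f+g} = \CIS f \cap \CIS g$, and $(I,J|K) \in \CIS f$ is equivalent to
$\Delta(I,J|K) f = 0$.

\medskip
\paragraph{\bf Minors and balanced functionals}
A \emph{minor} of a polymatroid $h$ on $N$ is a polymatroid $S \mapsto h(S|K)$
on a set $E \subseteq N \setminus K$. We call $h$ \emph{tight} if
$h(x|N \setminus x) = 0$ for all $x$. The \emph{tight part}
$S \mapsto h(S) - \sum_{x \in S} h(x|N \setminus x)$ of $h$ is a tight
polymatroid with the same CI structure. We abbreviate the statement
$(x, N \setminus xK | K)$ as $K \to x$. In a tight polymatroid it holds if
and only if $h(x|K) = 0$.

A linear functional $\varphi(h) = \sum_{\emptyset \ne S \subseteq E}
\varphi_S\, h(S)$ is \emph{balanced} if it vanishes on modular polymatroids.
Equivalently, it is a linear combination of the $\Delta(s)$. We put
$\|\varphi\| = \sum_S |\varphi_S|$. The restriction to balanced functionals is
natural here because adding a modular function does not change the CI
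structure. Moreover, by \cite{Chan} every information inequality is the sum of
a balanced information inequality and one which holds for all polymatroids.

\medskip
\paragraph{\bf Two notions of selfadhesivity}
Let $L \subseteq N$, and let $\pi\colon N \to M$ be a bijection which fixes
$L = N \cap M$ pointwise. A polymatroid $h$ on $N$ is \emph{selfadhesive at
$L$} if some polymatroid on $NM$ restricts to $h$ and $\pi(h)$ and satisfies
the \emph{gluing statement} $(N \setminus L, M \setminus L | L)$. It is
\emph{selfadhesive} if this is true for every $L$. Entropy vectors of discrete
random vectors are selfadhesive \cite{Matus}, and so are modular polymatroids.
If $h$ is selfadhesive at $KL$, then its minor $h(\,\cdot\,|K)$ on a set
$E \supseteq L$ is selfadhesive at $L$, as one sees by taking the
corresponding minor of the extension.

\begin{theorem*}[\cite{ZY,Matus}]
If a polymatroid $h$ on $abcd$ is selfadhesive at $cd$, then $\ZY(h) \ge 0$,
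where
\[
  \ZY = 2\Delta(c,d|a) + \Delta(c,d|b) + \Delta(a,b|\emptyset)
      + \Delta(a,c|d) + \Delta(a,d|c) - \Delta(c,d|\emptyset).
\]
\end{theorem*}

A \emph{property} $\mathfrak p$ is a class of CI structures closed under
isomorphism, and $\sg$ is the class of structural semigraphoids. As defined
in \cite{Boege}, a structure $\LL$ on $N$ belongs to $\mathfrak p^\sa$ if for
every $L \subseteq N$ some member of $\mathfrak p$ on $NM$ restricts to $\LL$
and $\pi(\LL)$ and contains the gluing statement. Clearly
$\mathfrak p \subseteq \mathfrak q$ implies
$\mathfrak p^\sa \subseteq \mathfrak q^\sa$. The $k$-th iterate is written
$\mathfrak p^{k \cdot \sa}$, and $\mathfrak p^{\omega \cdot \sa}$ is the
intersection of all iterates.

The usual symmetrization argument shows that Boege's question is about the
order of two quantifiers.

\begin{lemma} \label{lemma:Quantifiers}
A CI structure $\LL$ on $N$ is in $\sg^\sa$ if and only if for every
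$L \subseteq N$ it is induced by some polymatroid which is selfadhesive at $L$.
\end{lemma}

\begin{proof}
The condition is clearly sufficient. Conversely, let $\CIS{\ol h}$ be a
witness for $\LL$ at $L$, and let $\sigma$ be the involution of $NM$ which
extends $\pi$. The polymatroid $\ol h + \sigma(\ol h)$ satisfies the gluing
statement and is invariant under $\sigma$. Its restriction to $N$ is a sum of
two polymatroids inducing $\LL$, so it induces $\LL$.
\end{proof}

\section{Adhesive extensions along forests} \label{sec:Forests}

This section provides a supply of structures in $\sgw$. Each of them combines
several polymatroids which interact only through their values on single
elements.

\begin{definition} \label{def:Scheme}
A \emph{scheme} consists of a finite set $Y$, finite sets
$\Omega_0, \dots, \Omega_n$, maps $\alpha_i\colon Y \to 2^{\Omega_i}$, and a
non-empty set $\RR$ of tuples $\rho = (g_0, \dots, g_n, w)$. Here $g_i$ is a
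polymatroid on $\Omega_i$ and $w\colon Y \to \mathbb R$ satisfies
\begin{equation} \label{eq:Weight}
  g_i(\alpha_i(y)) \le w(y) \qquad \text{for all $i$ and $y$.}
\end{equation}
Let $\RR_i$ be the set of all $g_i$ occurring in $\RR$. Each index $i$ is
declared to be of one of two kinds:
\begin{itemize}
\item \emph{soft}, which requires that $g \in \RR_i$ implies
  $g(\,\cdot \cap D) \in \RR_i$ for all $D \subseteq \Omega_i$;
\item \emph{rigid}, which requires that all members of $\RR_i$ are modular.
\end{itemize}
\end{definition}

Add \emph{markers} $m_0, \dots, m_n$ to $Y$ to obtain a ground set $N$. For
$A \subseteq Y$ write $\alpha_i(A) = \bigcup_{y \in A} \alpha_i(y)$ and
$w(A) = \sum_{y \in A} w(y)$. Every $\rho \in \RR$ defines a function on $2^N$ by
\begin{equation} \label{eq:Frho}
  F_\rho(A \cup \{ m_i : i \in I \}) =
  \begin{cases}
    0 & \text{if } I = \emptyset, \\
    g_i(\alpha_i(A)) - \sum_{y \in A} g_i(\alpha_i(y)) & \text{if } I = \{i\}, \\
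    \sum_{i \in I} g_i(\Omega_i) - w(A) & \text{if } |I| \ge 2.
  \end{cases}
\end{equation}
Informally, the elements of $Y$ are independent with entropies $w$, the marker
$m_i$ reveals the dependences described by $g_i$, and any two markers reveal
all of $Y$. The \emph{CI structure of the scheme} consists of the statements
in $\bigcap_{\rho \in \RR} \CIS{F_\rho}$, except for those of the form
$(m_i,m_j|K)$ where $K$ contains fewer than two markers.

\begin{theorem} \label{thm:Scheme}
The CI structure of every scheme belongs to $\sgw$.
\end{theorem}

For the proof we embed these structures into a larger class which contains a
selfadhesive extension of each of its members.

\subsection{Layouts}

Repeated gluing produces many copies of $N$, which may use different tuples
$\rho$. We record their relative position in a forest. A \emph{hub} of the
forest stands for a group of copies which use the same tuple. A \emph{block}
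stands for a group of copies of one marker and carries the dependences which
they reveal.

\begin{definition} \label{def:Layout}
Fix a scheme. A \emph{layout} $\XX$ on a ground set $X$ consists of:
\begin{itemize}
\item a partition of $X$ into a set $U$ of \emph{markers} and a set $Z$, where
  each $z \in Z$ has a \emph{type} $\hat z \in Y$;
\item a finite forest $T$ without isolated nodes, whose nodes are divided into
  \emph{blocks} and \emph{hubs} so that each edge $vo$ joins a block $v$ to a
  hub $o$, together with a map $\psi$ from $U$ to the blocks;
\item a set $Z_{vo} \subseteq Z$ for each edge $vo$;
\item for each block $v$, an index $i(v) \in \{0,\dots,n\}$, a finite set
  $\Theta_v$ of \emph{tokens} with types in $\Omega_{i(v)}$, and subsets
  $\theta_v(z), \theta_v(o) \subseteq \Theta_v$ for all $z \in Z$ and all
  neighbors $o$ of $v$.
\end{itemize}
For every edge $vo$ we require:
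\begin{itemize}
\item[(L1)] $\theta_v(o)$ contains exactly one token of each type;
\item[(L2)] if $z \in Z_{vo}$, then $\theta_v(z)$ consists of the tokens in
  $\theta_v(o)$ with type in $\alpha_{i(v)}(\hat z)$.
\end{itemize}
\end{definition}

For a hub $o$ put $Z_o = \bigcup_v Z_{vo}$. The \emph{hull} $\hull S$ of
$S \subseteq X$ is the subforest formed by all paths in $T$, including trivial
ones, with both ends in $\psi(S \cap U)$. In each component of $T$ it is a
subtree or empty. For a block $v$ define
\[
  \theta_v(S) = \bigcup_{z \in S \cap Z} \theta_v(z) \;\cup
                \bigcup_{o \,:\, vo \in \hull S} \theta_v(o).
\]

\begin{definition}
A \emph{valuation} of $\XX$ assigns a tuple $(g_0^o, \dots, g_n^o, w^o) \in \RR$
to each hub $o$ and a polymatroid $f_v$ on $\Theta_v$ to each block $v$, so that:
\begin{itemize}
\item[(V1)] for each edge $vo$, the restriction of $f_v$ to $\theta_v(o)$ equals
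  $g_{i(v)}^o$ when tokens are identified with their types.
\end{itemize}
It is \emph{standard} if every block $v$ also satisfies:
\begin{itemize}
\item[(V2)] if $i(v)$ is soft, then $v$ has a neighbor $o$ with
  $f_v = f_v(\,\cdot \cap \theta_v(o))$; if $i(v)$ is rigid, then $f_v$ is
  modular and its value on a token depends only on the type.
\end{itemize}
\end{definition}

The \emph{function of a valuation} has one term for each block, edge and hub
of the hull:
\begin{equation} \label{eq:F}
\begin{split}
  F(S) = {} & \sum_{v \in \hull S} \Big( f_v(\theta_v(S))
              - \sum_{z \in S \cap Z} f_v(\theta_v(z)) \Big) \\
            & + \sum_{vo \in \hull S} \; \sum_{z \in S \cap Z_{vo}} f_v(\theta_v(z))
              \; - \sum_{o \in \hull S} \; \sum_{z \in S \cap Z_o} w^o(\hat z).
\end{split}
\end{equation}
It need not be submodular, and we correct this with a function depending only
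on the forest. A \emph{branch} of $T$ is a component of $T$, or one of the two
\emph{sides} into which the removal of an edge splits its component. For a
branch $D$ let $\chi_D(S)$ be $1$ if $\psi(S \cap U)$ meets $D$, and $0$
otherwise. Then $\Delta(x,x'|K) \chi_D$ is $1$ if $\chi_D(x) = \chi_D(x') = 1$
and $\chi_D(K) = 0$, and it is $0$ in all other cases. So
\[
  \tau = \sum_{D \text{ branch}} \chi_D
\]
is a polymatroid with $\CIS\tau = \bigcap_D \CIS{\chi_D}$. The \emph{CI
structure of the layout} is
\[
  \LL(\XX) = \CIS\tau \cap \bigcap_F \CIS F,
\]
where $F$ runs over the functions of all standard valuations.

\begin{example} \label{ex:Star}
The \emph{star layout} on $N$ has $Z = Y$, with each element being its own
type, and one hub $o$ adjacent to the blocks $v_i = \psi(m_i)$ of index $i$.
Put $\Theta_{v_i} = \theta_{v_i}(o) = \Omega_i$, $\theta_{v_i}(y) = \alpha_i(y)$
and $Z_{v_io} = Y$. Its valuations are all standard and correspond to the
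tuples $\rho \in \RR$, and \eqref{eq:F} reduces to \eqref{eq:Frho}. A statement
lies outside $\CIS\tau$ exactly when it has the form $(m_i,m_j|K)$ with fewer
than two markers in $K$. Hence the CI structure of the star layout is that of
the scheme.
\end{example}

\begin{lemma} \label{lemma:Submodular}
Let $F$ be the function of any valuation. Then $\Delta(s) F \ge 0$ for all
$s \in \CIS\tau$. Hence $F + \Lambda\tau$ is submodular and induces
$\CIS F \cap \CIS\tau$ for all large $\Lambda$, and $\LL(\XX) \in \sg$.
\end{lemma}

\begin{proof}
First let $s = (z,x|K)$ with $z \in Z$. Then $\Delta(s)F = d(xK) - d(K)$, where
\begin{equation} \label{eq:Increment}
  d(S) = F(S) - F(zS) = \sum_{v \in \hull S} \mu_v
   \; - \sum_{\substack{vo \in \hull S \\ z \in Z_{vo}}} f_v(\theta_v(z))
   \; + \sum_{\substack{o \in \hull S \\ z \in Z_o}} w^o(\hat z)
\end{equation}
and $\mu_v = f_v(\theta_v(z)) + f_v(\theta_v(S)) - f_v(\theta_v(z) \cup \theta_v(S))$.
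Since $f_v$ is a polymatroid, $\mu_v$ is non-negative and does not decrease
when $\theta_v(S)$ grows. This settles the case $x \in Z$, in which the hull
does not change.

If $x$ is a marker, then $\hull{xK}$ arises from $\hull K$ by adding an isolated
block or by attaching a path, possibly of length zero. An isolated block
contributes $\mu_v \ge 0$. A path can be attached one node and one edge at a
time, and we evaluate the right-hand side of \eqref{eq:Increment} on the
intermediate subforests.
\begin{itemize}
\item A hub $o$ is attached to a block $v$. Then $\mu_v$ does not decrease, and
  the new hub term is non-negative. If there is a new edge term, then
  $z \in Z_{vo} \subseteq Z_o$. The hub term compensates for it, because
  $f_v(\theta_v(z)) = g^o_{i(v)}(\alpha_{i(v)}(\hat z)) \le w^o(\hat z)$ by
  (L2), (V1) and \eqref{eq:Weight}.
\item A block $v$ is attached to a hub $o$. It contributes $\mu_v \ge 0$. If
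  there is a new edge term, then $\theta_v(z) \subseteq \theta_v(o)$ by (L2).
  So $\mu_v = f_v(\theta_v(z))$ and the two terms cancel.
\end{itemize}
No step decreases the sum, so $\Delta(s) F \ge 0$.

Now let $s = (x,x'|K) \in \CIS\tau$, where $x$ and $x'$ are markers. Let $C$ be
a component of $T$. For an edge of $C$ with sides $D$ and $D'$, the indicator of
its membership in $\hull S$ is $(\chi_D + \chi_{D'} - \chi_C)(S)$. For a node
of $C$ the indicator is $\chi_C - \sum_e (\chi_C - \chi_{D_e})$, where $e$ runs
over the incident edges and $D_e$ is the side containing the node. Hence
$\Delta(s)$ annihilates all these indicators, which means
\begin{equation} \label{eq:Hulls}
  \hull{xx'K} = \hull{xK} \cup \hull{x'K}, \qquad
  \hull K = \hull{xK} \cap \hull{x'K}.
\end{equation}
The sets $K$, $xK$, $x'K$ and $xx'K$ have the same intersection with $Z$. So
all sums over $z$ in \eqref{eq:F} are constant multiples of indicators and
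drop out of $\Delta(s)F$. It remains to consider, for each block $v$, the term
$f_v(\theta_v(S))$, which is present when $v \in \hull S$.

If $v \in \hull K$, then $\theta_v(xx'K) = \theta_v(xK) \cup \theta_v(x'K)$ by
\eqref{eq:Hulls}, and both sets on the right contain $\theta_v(K)$. The
contribution is non-negative as $f_v$ is a polymatroid. If $v \notin \hull K$,
then by \eqref{eq:Hulls} we may assume $v \notin \hull{x'K}$. Then $\hull{xK}$
and $\hull{xx'K}$ agree at $v$ and on its incident edges, and the contribution
is zero. This proves the first claim.

The second follows because $\Delta(s)\tau > 0$ for $s \notin \CIS\tau$.
Finally, finitely many valuations suffice in the definition of $\LL(\XX)$. The
sum of $\tau$ and their functions $F + \Lambda\tau$ induces $\LL(\XX)$.
\end{proof}

\subsection{Doubling a layout}

Let $\XX$ be a layout on $X$ and $L \subseteq X$. Take an isomorphic copy
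$\XX' = \pi(\XX)$, whose constituents we mark with primes. Choose it so that
the objects common to $\XX$ and $\XX'$ are fixed by $\pi$ and are exactly
\begin{itemize}
\item the elements of $L$,
\item the nodes and edges of $\hull L$,
\item the tokens in $\theta_v(L)$, for each block $v \in \hull L$.
\end{itemize}
The \emph{double} $\ol\XX$ is the union of the two layouts. Its ground set is
$XX'$, its forest is $\ol T = T \cup T'$, and
\[
  \ol Z_{vo} = Z_{vo} \cup Z'_{vo}, \qquad
  \ol\Theta_v = \Theta_v \cup \Theta'_v, \qquad
  \ol\theta_v(\cdot) = \theta_v(\cdot) \cup \theta'_v(\cdot),
\]
where undefined sets are read as empty. Each component of $\ol T$ is a
component of $T$ or $T'$, or consists of two trees glued along a common subtree.
So $\ol T$ is a forest. If $\theta_v$ and $\theta'_v$ are both defined at an
element or a hub, then their values lie in $\theta_v(L)$ and therefore coincide.
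Thus (L1) and (L2) are inherited, and $\ol\XX$ is a layout. Each of its
valuations restricts to valuations of $\XX$ and $\XX'$.

\begin{lemma} \label{lemma:Tau}
The function $\ol\tau$ of $\ol\XX$ satisfies the gluing statement
$(X \setminus L, X' \setminus L | L)$. Its restriction to $X$ is
$\tau + \sum_C k_C \chi_C$, where $C$ runs over the components of $T$ and $k_C$
counts the edges outside $T$ in the component of $\ol T$ containing $C$. In
particular, this restriction induces $\CIS\tau$.
\end{lemma}

\begin{proof}
A branch $D$ of $\ol T$ which meets both $T$ and $T'$ contains a node of
$T \cap T' = \hull L$, because it is connected. This node lies on a path with
both ends in $\psi(L \cap U)$. The complement of $D$ in its component is a
subtree or empty, so it cannot contain both ends. Hence $\chi_D(L) = 1$, and
the gluing statement follows.

The components of $\ol T$ which meet $T$, and the sides in $\ol T$ of edges of
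$T$, cut out the branches of $T$. Any further edge in the component containing
$C$ has all of $C$ on one side. This gives the formula.
\end{proof}

\begin{lemma} \label{lemma:Gluing}
Let $\ol F$ be the function of a valuation of $\ol\XX$. Its restrictions to $X$
and $X'$ are the functions of the restricted valuations. Suppose that for each
block $v \in \hull L$ the polymatroid $f_v$ satisfies
\begin{equation} \label{eq:Tokens}
  \big(\Theta_v \setminus \theta_v(L),\ \Theta'_v \setminus \theta_v(L)
  \bigm| \theta_v(L)\big).
\end{equation}
Then $(X \setminus L, X' \setminus L | L) \in \CIS{\ol F}$.
\end{lemma}

\begin{proof}
For $S \subseteq X$, the hull and the token sets at its blocks are the same in
$\XX$ and in $\ol\XX$. Also $\ol Z_{vo} \cap X = Z_{vo}$ and
$\ol Z_o \cap X = Z_o$ for edges and hubs of $T$, since $\pi$ fixes
$X \cap X'$. This proves the first claim for $X$, and $X'$ is symmetric.

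For the second claim it suffices to show that every $S \supseteq L$ satisfies
\begin{equation} \label{eq:Split}
  \ol F(S) + \ol F(L) = \ol F(S \cap X) + \ol F(S \cap X').
\end{equation}
The hulls $\hull{S \cap X} \subseteq T$ and $\hull{S \cap X'} \subseteq T'$
intersect in $\hull L$. Their union is $\hull S$, because every component of
$\ol T$ which meets both $T$ and $T'$ meets $\hull L$. We check
\eqref{eq:Split} term by term in \eqref{eq:F}.

The term of a node or edge of $T$ outside $\hull L$ is absent for $L$ and for
$S \cap X'$. It is the same for $S$ and $S \cap X$, since it involves neither
elements of $X' \setminus L$ nor edges of $T'$. The same argument applies with
$T'$ in place of $T$. The term of a node or edge of $\hull L$ is present for all
four sets, and its sum over $z$ is modular. What remains is
$f_v(\ol\theta_v(S))$ for blocks $v \in \hull L$. Here $\ol\theta_v(S)$ is the
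union of $\theta_v(S \cap X) \subseteq \Theta_v$ and
$\theta'_v(S \cap X') \subseteq \Theta'_v$, both of which contain $\theta_v(L)$.
So \eqref{eq:Tokens} gives the required identity.
\end{proof}

The next lemma is where the two halves are allowed to differ.

\begin{lemma} \label{lemma:Extend}
Every standard valuation of $\ol\XX$ satisfies \eqref{eq:Tokens} and restricts
to a standard valuation of $\XX$. Every standard valuation of $\XX$ arises in
this way.
\end{lemma}

\begin{proof}
For the first claim, only blocks $v \in \hull L$ need attention, and those of
rigid index are immediate. If $i(v)$ is soft, then $f_v$ depends only on the
tokens in $\theta_v(o)$ or only on those in $\pi(\theta_v(o))$, for some
neighbor $o$ of $v$ in $T$. These tokens lie all in $\Theta_v$ or all in
$\Theta'_v$, which gives \eqref{eq:Tokens}. Since
$\pi(\theta_v(o)) \cap \Theta_v \subseteq \theta_v(o)$, in both cases the
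restriction of $f_v$ to $\Theta_v$ satisfies (V2) with the hub $o$.

Now take a standard valuation of $\XX$. For each block $v \in \hull L$, extend
$f_v$ to $\ol\Theta_v$. If $i(v)$ is soft, use $f_v(\,\cdot \cap \Theta_v)$. If
it is rigid, use the modular function with the same values on types. Then (V2)
holds at the blocks of $T$, and (V1) holds on the edges of $T$.

We value the remaining nodes one at a time, so that the valued nodes in each
component of $\ol T$ always form a subtree. In a component disjoint from $T$,
begin by assigning any tuple to one hub. Each subsequent node has exactly one
valued neighbor when its turn comes, so only one instance of (V1) has to be met.
\begin{itemize}
\item Suppose the new node is a block $v$ of index $i$, with valued neighbor
  $o$. If $i$ is soft, place $g_i^o$ on $\theta_v(o)$ and let $f_v$ ignore all
  other tokens. If $i$ is rigid, let $f_v$ be modular and give each token the
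  value of its type under $g_i^o$. Then (V1) and (V2) hold.
\item Suppose the new node is a hub $\tilde o$, with valued neighbor $v$ of
  index $i$. Let $g$ be the restriction of $f_v$ to the tokens of $\tilde o$. If
  $i$ is soft, then (V2) holds with an already valued hub $o$, and
  $g = g_i^o(\,\cdot \cap D)$, where $D$ is the set of types of the tokens
  shared by $o$ and $\tilde o$. If $i$ is rigid, then $g = g_i^o$ for any valued
  neighbor $o$ of $v$. In both cases $g \in \RR_i$. Assign to $\tilde o$ any
  tuple in $\RR$ whose $i$-th entry is $g$.
\end{itemize}
The result is a standard valuation of $\ol\XX$ which extends the given one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Scheme}]
Let $\mathfrak q$ be the class of CI structures of all layouts for the given
scheme. By Lemma~\ref{lemma:Submodular}, $\mathfrak q \subseteq \sg$. By
Lemmas~\ref{lemma:Tau}, \ref{lemma:Gluing} and~\ref{lemma:Extend}, the structure
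$\LL(\ol\XX)$ contains the gluing statement and restricts to $\LL(\XX)$ on $X$.
By symmetry it restricts to $\pi(\LL(\XX))$ on $X'$. Thus
$\mathfrak q \subseteq \mathfrak q^\sa$. If
$\mathfrak q \subseteq \sg^{k \cdot \sa}$, then
$\mathfrak q \subseteq \mathfrak q^\sa \subseteq \sg^{(k+1) \cdot \sa}$, so
induction gives $\mathfrak q \subseteq \sgw$. The CI structure of the scheme
is in $\mathfrak q$ by Example~\ref{ex:Star}.
\end{proof}

\section{Balanced inequalities}

We can now state the main result.

\begin{theorem} \label{thm:Main}
Let $\varphi$ be a balanced functional on $E$ with integer coefficients which
is negative at some polymatroid, and let $n \ge 2$. There is a CI structure
$\LL$ on a set $N$ of size $n(|E| + \|\varphi\| + 1) + 1$, containing disjoint
copies $E^1, \dots, E^n$ of $E$ and further elements $m_1, \dots, m_n$, such
that:
\begin{itemize}
\item[(i)] $\LL \in \sgw$.
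\item[(ii)] Every polymatroid $h$ inducing $\LL$ satisfies
  $\sum_{i=1}^n \varphi(h_i) < 0$, where $h_i$ is the minor $h(\,\cdot\,|m_i)$
  on $E^i$.
\item[(iii)] For any $n-1$ subsets of $N$, there is a polymatroid which induces
  $\LL$ and is selfadhesive at each of them.
\end{itemize}
\end{theorem}

\subsection{The construction}

Fix a polymatroid $g^*$ on $E$ with $\varphi(g^*) < 0$. Write $e^i$ and $S^i$
for the copies in $E^i$ of $e \in E$ and $S \subseteq E$. For each
$i \in \{1, \dots, n\}$ and each non-empty $S \subseteq E$, create $|\varphi_S|$
new elements, the \emph{proxies} of $S^i$. Let $P$ be the set of all proxies
with $\varphi_S > 0$ and $Q$ the set of those with $\varphi_S < 0$. Both are
non-empty because $\varphi$ is balanced and non-zero.

We define a scheme on $Y = E^1 \cdots E^n P Q$. For $i \ge 1$, let
$\Omega_i = E$, let $\alpha_i(e^i) = \{e\}$, and let $\alpha_i(y) = S$ if $y$ is
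a proxy of $S^i$. The index $0$ serves to compare $P$ with $Q$. With a new
symbol $*$, put
\[
  \Omega_0 = (P \cup \{*\}) \times Q, \qquad
  \alpha_0(p) = \{p\} \times Q, \qquad
  \alpha_0(q) = (P \cup \{*\}) \times \{q\}
\]
for $p \in P$ and $q \in Q$. All other values of the maps $\alpha_i$ are empty.
Let $\RR$ consist of all tuples in which $g_0$ is modular and
\begin{equation} \label{eq:Match}
  w(y) = g_i(\alpha_i(y)) \qquad \text{whenever } \alpha_i(y) \ne \emptyset.
\end{equation}
Every $y$ has some non-empty $\alpha_i(y)$, so $w \ge 0$ and \eqref{eq:Weight}
holds.

\begin{lemma} \label{lemma:Complete}
Any polymatroids $g_1, \dots, g_n$ on $E$ with $\sum_{i=1}^n \varphi(g_i) \le 0$
occur together in a tuple in $\RR$. If the sum is negative, then
$g_0(*,q) > 0$ for some $q \in Q$. The above data form a scheme in which $0$ is
rigid and all other indices are soft.
\end{lemma}

\begin{proof}
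The conditions \eqref{eq:Match} for $i \ge 1$ define $w$, and
$\sum_{i=1}^n \varphi(g_i) = w(P) - w(Q)$. For $i = 0$ they ask for a
non-negative matrix with prescribed sums in all columns and in all rows except
the row $*$. If $w(Q) = 0$, take $g_0 = 0$. Otherwise take
\begin{equation} \label{eq:Transport}
  g_0(p,q) = \frac{w(p)\, w(q)}{w(Q)}, \qquad
  g_0(*,q) = \frac{(w(Q) - w(P))\, w(q)}{w(Q)}.
\end{equation}
The row $*$ sums to $w(Q) - w(P)$, which gives the second claim. Since
$n \ge 2$, an arbitrary $g_i$ can be compensated by a large multiple of $g^*$
at another index. So for $i \ge 1$ the set $\RR_i$ contains every polymatroid
on $E$, and $i$ can be declared soft.
\end{proof}

Let $\LL$ be the CI structure of this scheme. Its ground set has the stated
size, and Theorem~\ref{thm:Main}(i) follows from Theorem~\ref{thm:Scheme}.
Consider the following groups of CI statements:
\begin{itemize}
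\item[(A)] $(y, m_i | \emptyset)$ for all $y \in Y$ and $0 \le i \le n$;
\item[(B)] $m_i S^i \to y$ and $m_i y \to e^i$, for each proxy $y$ of $S^i$ and
  each $e \in S$;
\item[(C)] $(p, P \setminus p | m_0)$ and $m_0 Q \to p$, for each $p \in P$;
\item[(D)] $m_0 P \to q$ for each $q \in Q$.
\end{itemize}

\begin{lemma} \label{lemma:Statements}
The structure $\LL$ contains the statements \textup{(A)--(C)}, but not all of
\textup{(D)}.
\end{lemma}

\begin{proof}
By Lemma~\ref{lemma:Submodular}, $F_\rho$ becomes submodular after adding a
function which depends only on the markers. Hence, for $y \in Y$, we have
$(y,J|K) \in \LL$ if and only if $\Delta(y,J|K) F_\rho = 0$ for all
$\rho \in \RR$. Now (A) is immediate from \eqref{eq:Frho}. The first statement
in (C) holds because $g_0$ is modular and the sets $\alpha_0(p)$ are disjoint.

If $\alpha_i(y) \ne \emptyset$ and $A \subseteq Y \setminus y$, then
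\eqref{eq:Frho} and \eqref{eq:Match} give
\[
  \Delta(y, N \setminus m_i A y \,|\, m_i A) F_\rho
  = F_\rho(y | m_i A) + w(y)
  = g_i(\alpha_i(Ay)) - g_i(\alpha_i(A)).
\]
This vanishes when $\alpha_i(y) \subseteq \alpha_i(A)$, which covers (B) and
the rest of (C). For the statement $m_0 P \to q$ it equals $g_0(*,q)$. By
Lemma~\ref{lemma:Complete} with $g_1 = \dots = g_n = g^*$, this is positive for
some $\rho$ and $q$.
\end{proof}

\begin{lemma} \label{lemma:Rule}
If a polymatroid $h$ on $N$ satisfies \textup{(A)--(C)}, then
$\sum_{i=1}^n \varphi(h_i) \le 0$. The inequality is strict unless $h$ satisfies
all of \textup{(D)}.
\end{lemma}

\begin{proof}
Passing to the tight part preserves $\CIS h$ and changes each $h_i$ by a modular
function. As $\varphi$ is balanced, we may assume that $h$ is tight. For a proxy
$y$ of $S^i$, the statements (B) and (A) give
\[
  h(S^i | m_i) = h(S^i y | m_i) = h(y | m_i) = h(y) = h(y | m_0).
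\]
By (C), $\sum_{p \in P} h(p|m_0) = h(P|m_0)$ and $h(Q|m_0) = h(PQ|m_0)$. Therefore
\[
  \sum_{i=1}^n \varphi(h_i)
  = \sum_{p \in P} h(p|m_0) - \sum_{q \in Q} h(q|m_0)
  \le h(P|m_0) - h(Q|m_0) = -h(Q | m_0 P).
\]
The right-hand side is negative unless (D) holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Main}]
Part (i) was noted above, and (ii) follows from Lemmas~\ref{lemma:Statements}
and~\ref{lemma:Rule}. For (iii), let $n-1$ subsets of $N$ be given. There is an
index $j \ge 1$ such that none of them has $m_j$ as its only marker.

Put $g^\circ(S) = 2^{|E|} - 2^{|E \setminus S|}$. This is the entropy vector
obtained by giving each subset of $E$ an independent common bit, so it is
selfadhesive. It is strictly isotone and has $\Delta(s) g^\circ > 0$ for all $s$,
so it lies in the interior of the cone of polymatroids. Let $g_i = g^\circ$ for
$i \notin \{0, j\}$, and let $g_j = g^\circ + t g^*$, with $t > 0$ so large that
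$\sum_{i=1}^n \varphi(g_i) < 0$. Complete these to $\rho \in \RR$ by
\eqref{eq:Transport}. All entries of $g_0$ are positive, so $\rho$ lies in the
relative interior of the polyhedral cone $\RR$.

Consider the star layout, with tree $T$. For $s \in \CIS\tau$, the quantity
$\Delta(s) F_\rho$ is a linear function of the tuple which is non-negative on
$\RR$. It therefore vanishes at our $\rho$ only if it vanishes on all of $\RR$.
Consequently,
\[
  h(S) = F_\rho(S) + \Lambda \big( \tau(S) + (n+1) \chi_T(S) \big) + \Lambda' |S|
\]
is a polymatroid inducing $\LL$, if first $\Lambda$ and then $\Lambda'$ is
chosen large enough.

Let $L$ be one of the given sets and double the star layout at $L$. We define a
valuation of the double, not necessarily standard, which assigns $\rho$ to every
hub. A block of index $i$ which has only one set of tokens $\Omega_i$ receives
$g_i$. This covers all blocks unless $L$ contains exactly one marker $m_i$. In
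that case $i \ne j$, so $g_i$ is selfadhesive, and the block $v_i$ receives an
extension witnessing this at $\theta_{v_i}(L)$. Then (V1) and \eqref{eq:Tokens}
hold. By Lemma~\ref{lemma:Gluing}, the function $\ol F$ of this valuation
satisfies the gluing statement and restricts to $F_\rho$ and $\pi(F_\rho)$.

In Lemma~\ref{lemma:Tau} we have $k_T \le n+1$. Let $\tau_L$ be the sum of
$\ol\tau$ and the functions $(n+1-k_T)\chi_C$ for all components $C$ of $\ol T$.
It restricts to $\tau + (n+1)\chi_T$ and its copy, and it induces
$\CIS{\ol\tau}$. By Lemma~\ref{lemma:Submodular},
$\ol F(S) + \Lambda \tau_L(S) + \Lambda' |S|$ is a polymatroid for large
$\Lambda$ and $\Lambda'$, and it shows that $h$ is selfadhesive at $L$. The same
constants can be used for all of the finitely many sets $L$.
\end{proof}

Say that a property $\mathfrak p \subseteq \sg$ \emph{enforces} the inequality
$\varphi \ge 0$ on $E$ if each member of $\mathfrak p$ is induced by a
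polymatroid whose $|E|$-element minors satisfy the inequality under every
labeling. Theorem~\ref{thm:Main} determines which balanced inequalities are
enforced by iterated selfadhesion.

\begin{corollary} \label{cor:Enforce}
Let $\varphi$ be a balanced functional with real coefficients. Then $\sgw$
enforces $\varphi \ge 0$ if and only if this inequality holds for all
polymatroids.
\end{corollary}

\begin{proof}
One direction is trivial. Suppose $\varphi(g^*) < 0$ and write
$\varphi = \sum_s \lambda_s \Delta(s)$. Increasing the $\lambda_s$ to nearby
rational numbers gives a functional $\varphi'$ with $\varphi'(g^*) < 0$ and
$\varphi' \ge \varphi$ on all polymatroids. Apply Theorem~\ref{thm:Main} to a
positive multiple of $\varphi'$ with integer coefficients.
\end{proof}

\subsection{The Zhang--Yeung inequality}

In coordinates, the balanced functional $\ZY$ reads
\begin{align*}
  \ZY(h) = {} & 3h(ac) + 3h(ad) + 3h(cd) + h(bc) + h(bd) \\
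              & - h(a) - 2h(c) - 2h(d) - h(ab) - 4h(acd) - h(bcd),
\end{align*}
so $\|\ZY\| = 22$. It takes the value $-1$ at the V\'amos polymatroid $g^*$, which
is $2$ on singletons, $3$ on all pairs other than $ab$, and $4$ on the remaining
non-empty sets.

\begin{corollary} \label{cor:ZY}
For every $n \ge 2$ there is a structure $\LL \in \sgw$ on $27n+1$ elements with
the following properties. For any $n-1$ subsets of its ground set, some
polymatroid inducing $\LL$ is selfadhesive at all of them. There are $n$ subsets
for which no such polymatroid exists. In particular, some member of $\sgw$ on
$55$ elements is not induced by any selfadhesive polymatroid.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:Main} to $\ZY$. A polymatroid which is selfadhesive at the
$n$ sets $m_i c^i d^i$ has $\ZY(h_i) \ge 0$ for all $i$, so it cannot induce $\LL$.
\end{proof}

For $\varphi = \ZY$ and $n = 2$, Lemma~\ref{lemma:Rule} shows that
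$\mathrm{(A)} \wedge \mathrm{(B)} \wedge \mathrm{(C)} \Rightarrow \mathrm{(D)}$ is
a valid inference rule for discrete random variables. Its proof uses two
conditional instances of the Zhang--Yeung inequality. By
Lemma~\ref{lemma:Statements}, the rule fails in $\sgw$.

\begin{example}
It is instructive to watch Lemma~\ref{lemma:Extend} evade this proof. Start from
$(g_1,g_2) = (g^*, 0)$ and glue at $m_1 c^1 d^1$. The first polymatroid of the
new copy is $g' = g^*(\,\cdot \cap cd)$, with $\ZY(g') = 2$. To keep the sum
non-positive, the copy may use the pair $(g', 2g^*)$. If we next glue at the set
$m_2 c^2 d^2$ of that copy, then its mirror image may use $(4g^*, 2g')$, and so
on. The violation alternates between the two minors and doubles each time. All
these copies satisfy the statements of $\LL$.
\end{example}

\begin{remark}
Theorem~\ref{thm:Main} is false for $n = 1$. By Lemma~\ref{lemma:Quantifiers},
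each member of $\sg^\sa$ is induced by a polymatroid which satisfies the
Zhang--Yeung inequality on any one prescribed labeled minor.
\end{remark}

The structures of Theorem~\ref{thm:Main} are not gaussoids. Indeed, they contain
$(y,m_1|\emptyset)$ and $(y,m_2|\emptyset)$, but not $(y,m_1|m_2)$, since
$\Delta(y,m_1|m_2) F_\rho = w(y)$.

\begin{question}
What is the smallest ground set of a member of $\sg^\sa$ which is not induced by
a selfadhesive polymatroid? By \cite{Boege} and Corollary~\ref{cor:ZY}, its size
is between $5$ and $55$. Is there such a structure in $\sgw$ which is a gaussoid?
\end{question}

\subsection{Extreme rays}

The application in \cite{BBS} concerns extreme polymatroids. For these, a single
selfadhesion loses nothing. This positive answer to Boege's question does not
survive any approximation.

\begin{proposition} \label{prop:Rays}
Let $g$ span an extreme ray of the cone of tight polymatroids on $E$, with
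$g(E) = 1$.
\begin{itemize}
\item[(i)] $\CIS g \in \sg^\sa$ if and only if $g$ is selfadhesive.
\item[(ii)] For every $\varepsilon > 0$ there is $\LL \in \sgw$ such that each
  polymatroid inducing $\LL$ has a minor on a copy of $E$ whose tight part is a
  positive multiple of some $g'$ with $\max_S |g'(S) - g(S)| < \varepsilon$.
\end{itemize}
\end{proposition}

\begin{proof}
By extremality, the tight polymatroids satisfying all of $\CIS g$ are the
multiples of $g$.

(i) Sufficiency is clear. If $\CIS g \in \sg^\sa$, then
Lemma~\ref{lemma:Quantifiers} gives for each $L$ a modular polymatroid $u_L$ such
that $g + u_L$ is selfadhesive at $L$. Adding modular polymatroids preserves
this, so $g + \sum_L u_L$ is selfadhesive. The tight part of a selfadhesive
polymatroid is selfadhesive \cite[Section~5]{MatusCsirmaz}, and here it is $g$.

(ii) The tight polymatroids $g'$ with $g'(E) = 1$ at distance at least
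$\varepsilon$ from $g$ form a compact set. The functional
$\sum_{s \in \CIS g} \Delta(s)$ is positive on it. So for a large integer $k$,
\[
  \varphi = k \sum_{s \in \CIS g} \Delta(s) - \sum_{s \notin \CIS g} \Delta(s)
\]
is non-negative on that set, while $\varphi(g) < 0$. Take $\LL$ from
Theorem~\ref{thm:Main}. Each polymatroid inducing it has a minor with
$\varphi < 0$. The tight part of this minor is non-zero, and after normalization
it lies within $\varepsilon$ of $g$.
\end{proof}

Since $\sg^\sa$ is closed under minors \cite{Boege}, part (i) shows that a
polymatroid inducing one of its members never has the V\'amos polymatroid as a
minor. By part (ii), members of $\sgw$ can nevertheless force minors which come
arbitrarily close to it, up to scaling and modular terms.

\end{document}
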